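# The sparse envelope via averaged hard thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**
The sparse envelope is the biconjugate of half the squared $\ell_2$-norm restricted to the $k$-sparse vectors. We give a short proof of the theorem of Beck and Refael that expresses its proximal mapping through the root of a monotone scalar equation. The proof observes that the proximal point is an average of hard thresholdings of a single vector, and then completes a square. It needs no formula for the envelope, no minimax theorem, no Lagrange multipliers and no differentiation. The formula for the function values and the linear time bounds are recovered as well.

**Keywords** Sparse envelope · $k$-support norm · Proximal mapping · Hard thresholding

## 1 Introduction

This note concerns the function $s_k:\mathbb{R}^n\to(-\infty,\infty]$ defined, for an integer $1\le k\le n$, by

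$$
s_k(\mathbf{x})=\begin{cases}\frac12\|\mathbf{x}\|_2^2, & \|\mathbf{x}\|_0\le k,\\ \infty, & \text{otherwise},\end{cases}
$$

where $\|\mathbf{x}\|_0$ is the size of the support of $\mathbf{x}$. Its biconjugate $\mathcal{S}_k=s_k^{**}$ is the *sparse envelope function* of Beck and Refael [4]. It equals half the square of the $k$-support norm of [2]. To use $\mathcal{S}_k$ as a regularizer in a proximal method, one has to compute

$$
\operatorname{prox}_{\lambda\mathcal{S}_k}(\mathbf{x})=\operatorname*{argmin}_{\mathbf{z}\in\mathbb{R}^n}\left\{\lambda\mathcal{S}_k(\mathbf{z})+\tfrac12\|\mathbf{z}-\mathbf{x}\|_2^2\right\},\qquad\lambda>0.
$$

The main theorem of Beck and Refael [4, Theorem 3.1] reduces this task to a piecewise linear equation in one unknown. Our purpose is to prove that theorem directly from the definition of $\mathcal{S}_k$.

### 1.1 Earlier derivations

**(I) Through a closed form of the norm.** Argyriou, Foygel and Srebro [2] start from the dual norm. They obtain a closed form for the $k$-support norm by solving a maximization problem with order constraints, merging its variables one at a time. They then describe the proximal point by two indices in the sorted vector, and use the solution of that problem to check a subgradient condition.

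**(II) Through a variational formula.** McDonald, Pontil and Stamos [11] use the dual norm and a minimax theorem to write the squared norm as an infimum of the quadratics $\sum_i z_i^2/u_i$. They eliminate $\mathbf{z}$ from the proximal problem and solve for $\mathbf{u}$ with a Lagrange multiplier. The one-parameter formula already appears in their Corollary 16, and theirs is the shortest earlier derivation of it that we know. Beck and Refael [4] take a similar path: the conjugate, a minimax exchange, a case analysis of the Lagrangian dual function, and strong duality. They also show that the root can be found in expected linear time. The matrix analogue in [1] likewise relies on a minimax theorem.

### 1.2 Working with $s_k$ directly

Both routes first establish a representation of $\mathcal{S}_k$ and then use it to analyze the proximal problem. We skip the representation. By the definition of the biconjugate, $\mathcal{S}_k$ is the supremum of the affine functions lying below $s_k$. Hence

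$$
\mathcal{S}_k\text{ is convex, and } a\le\mathcal{S}_k\le s_k\ \text{ for every affine function } a\le s_k. \tag{1.1}
$$

Besides (1.1), the proof uses only the fact that a polytope is the convex hull of its vertices. It consists of one lemma (Sect. 2) and a substitution (Sect. 3). Section 4, which the theorem does not depend on, treats function values and running time.

The geometry behind the lemma is known. Chancelier, De Lara, Deza and Pournin [8] describe the exposed faces of the $k$-support ball as convex hulls of sparse vectors and show that they are hypersimplices. Lemma 2.1 is a counterpart, for $\mathcal{S}_k$, of the easy inclusion in that description. Convex hulls of best low-rank approximations play a similar part for matrices in [10]. Writing a vector as an average of sparse vectors is also an established device in compressed sensing [7, 12] and in unbiased sparsification [3]. What we add is the observation that this one inclusion already yields the whole proximal formula.

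**Notation** We write $[n]=\{1,\dots,n\}$ and $[\alpha]_+=\max\{\alpha,0\}$. The $i$th unit vector is $\mathbf{e}_i$, and $\mathbf{u}\odot\mathbf{y}$ is the vector with entries $u_iy_i$. The entries of $\mathbf{x}$ in order of nonincreasing magnitude are $x_{\langle1\rangle},\dots,x_{\langle n\rangle}$. A *hard thresholding* of $\mathbf{y}$ retains $k$ entries of largest magnitude and replaces the others by zero. When there are ties, $\mathbf{y}$ may have several. Finally,

$$
\Delta_k=\Big\{\mathbf{u}\in[0,1]^n:\ \sum_{i=1}^n u_i=k\Big\}.
$$

## 2 Averages of hard thresholdings

Every hard thresholding of $\mathbf{y}$ minimizes $s_k(\mathbf{z})-\mathbf{y}^T\mathbf{z}$. The following lemma says that once $s_k$ is replaced by $\mathcal{S}_k$, the averages of these vectors are minimizers too.

**Lemma 2.1** *Suppose that $\mathbf{y}\in\mathbb{R}^n$, $\mathbf{u}\in\Delta_k$ and $t\ge0$ satisfy, for all $i\in[n]$,*

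$$
u_i>0\ \Rightarrow\ |y_i|\ge t,\qquad\qquad u_i<1\ \Rightarrow\ |y_i|\le t. \tag{2.1}
$$

*Then $\mathbf{w}=\mathbf{u}\odot\mathbf{y}$ minimizes $\mathbf{z}\mapsto\mathcal{S}_k(\mathbf{z})-\mathbf{y}^T\mathbf{z}$, and $\mathcal{S}_k(\mathbf{w})=\frac12\mathbf{y}^T\mathbf{w}$.*

**Proof** Let $M=\sum_{i=1}^k y_{\langle i\rangle}^2$. If $\|\mathbf{z}\|_0\le k$, then summing $y_iz_i-\frac12z_i^2\le\frac12y_i^2$ over the support of $\mathbf{z}$ gives $\mathbf{y}^T\mathbf{z}-M/2\le s_k(\mathbf{z})$. For all other $\mathbf{z}$ this inequality is trivial, so by (1.1),

$$
\mathcal{S}_k(\mathbf{z})-\mathbf{y}^T\mathbf{z}\ge-M/2\qquad\text{for all }\mathbf{z}\in\mathbb{R}^n. \tag{2.2}
$$

The vertices of $\Delta_k$ are binary. Indeed, since $k$ is an integer, a point of $\Delta_k$ with a fractional coordinate $i$ has another one $j$, and can be moved both ways along $\mathbf{e}_i-\mathbf{e}_j$.

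Write $\mathbf{u}$ as a convex combination of vertices with positive weights, and let $\mathbf{v}$ be one of them. If $v_i=1$ then $u_i>0$, and if $v_i=0$ then $u_i<1$. By (2.1), $\mathbf{z}=\mathbf{v}\odot\mathbf{y}$ is therefore a hard thresholding of $\mathbf{y}$, and so

$$
\mathbf{y}^T\mathbf{z}=M,\qquad \mathcal{S}_k(\mathbf{z})\le s_k(\mathbf{z})=M/2.
$$

Since $\mathbf{w}$ is a convex combination of these vectors $\mathbf{z}$ and $\mathcal{S}_k$ is convex, we get $\mathbf{y}^T\mathbf{w}=M$ and $\mathcal{S}_k(\mathbf{w})\le M/2$. Thus (2.2) is an equality at $\mathbf{w}$, which proves both claims. □

## 3 The proximal mapping

We can now prove [4, Theorem 3.1]. The function $u_i(\cdot)$ below is the one defined there by three cases, including the convention that it vanishes when $x_i=0$.

**Theorem 3.1** *Fix $\lambda>0$ and $\mathbf{x}\in\mathbb{R}^n$, and put $q=\|\mathbf{x}\|_0$.*

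*(a) If $q\le k$, then $\operatorname{prox}_{\lambda\mathcal{S}_k}(\mathbf{x})=\mathbf{x}/(\lambda+1)$.*

*(b) If $q>k$, define*

$$
u_i(\eta)=\min\big\{1,\,[\,|x_i|\eta-\lambda\,]_+\big\},\qquad h_{\mathbf{x}}(\eta)=\sum_{i=1}^n u_i(\eta)-k. \tag{3.1}
$$

*The function $h_{\mathbf{x}}$ is continuous and nondecreasing, with*

$$
h_{\mathbf{x}}\left(\frac{\lambda}{\|\mathbf{x}\|_\infty}\right)=-k<0,\qquad h_{\mathbf{x}}\left(\frac{\lambda+1}{|x_{\langle q\rangle}|}\right)=q-k>0. \tag{3.2}
$$

*In particular it has a root. For every root $\tilde\eta$, the entries of $\operatorname{prox}_{\lambda\mathcal{S}_k}(\mathbf{x})$ are*

$$
\frac{x_i\,u_i(\tilde\eta)}{\lambda+u_i(\tilde\eta)},\qquad i\in[n].
$$

**Proof** In case (b), each $u_i(\cdot)$ is continuous and nondecreasing. All of them vanish at the first point in (3.2). At the second point they equal $1$ on the support of $\mathbf{x}$ and $0$ off it. This proves the claims about $h_{\mathbf{x}}$ and shows that its roots are positive.

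Choose $\mathbf{u}\in\Delta_k$ as follows. In case (a), take the indicator vector of a $k$-element set containing the support of $\mathbf{x}$. In case (b), take $u_i=u_i(\tilde\eta)$. In both cases put

$$
y_i=\frac{x_i}{\lambda+u_i},\qquad \mathbf{w}=\mathbf{u}\odot\mathbf{y}.
$$

Then $\mathbf{w}$ is the asserted proximal point, and $\mathbf{x}=\mathbf{w}+\lambda\mathbf{y}$.

Condition (2.1) holds in case (a) with $t=0$. It holds in case (b) with $t=1/\tilde\eta$, because (3.1) gives $\lambda+u_i\le|x_i|\tilde\eta$ when $u_i>0$, and $\lambda+u_i\ge|x_i|\tilde\eta$ when $u_i<1$.

Finally, since $\mathbf{x}=\mathbf{w}+\lambda\mathbf{y}$,

$$
\lambda\mathcal{S}_k(\mathbf{z})+\tfrac12\|\mathbf{z}-\mathbf{x}\|_2^2=\lambda\big(\mathcal{S}_k(\mathbf{z})-\mathbf{y}^T\mathbf{z}\big)+\tfrac12\|\mathbf{z}-\mathbf{w}\|_2^2+C,
$$

where $C$ does not depend on $\mathbf{z}$. The first term on the right is minimized at $\mathbf{w}$ by Lemma 2.1, and the second is minimized only at $\mathbf{w}$. Hence $\mathbf{w}$ is the unique minimizer of the left-hand side. □

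**Remark 3.1** (meaning of the weights) The number $u_i$ is the total weight of those hard thresholdings in the average that retain coordinate $i$. The equation $h_{\mathbf{x}}(\eta)=0$ records that each of them retains $k$ coordinates. For example, let $k=2$, $\lambda=1$ and $\mathbf{x}=(8,3,3,1)$. Then $\tilde\eta=\frac12$, $\mathbf{u}=(1,\frac12,\frac12,0)$ and $\mathbf{y}=(4,2,2,1)$. The proximal point $(4,1,1,0)$ is the midpoint of $(4,2,0,0)$ and $(4,0,2,0)$, the two hard thresholdings of $\mathbf{y}$.

## 4 Function values and complexity

### 4.1 Evaluating the envelope

Definition (3.1) makes sense for $\lambda=0$, and (3.2) still holds. With this choice, Lemma 2.1 gives the closed form of [2, Proposition 2.1] in the version of [4, Lemma 2.5].

**Corollary 4.1** *If $\|\mathbf{x}\|_0\le k$, then $\mathcal{S}_k(\mathbf{x})=\frac12\|\mathbf{x}\|_2^2$. Otherwise, let $\tilde\eta>0$ solve $\sum_i\min\{1,|x_i|\eta\}=k$, and let $N=\#\{i:|x_i|\ge1/\tilde\eta\}$. Then $N<k$ and*

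$$
\mathcal{S}_k(\mathbf{x})=\frac12\sum_{i=1}^N x_{\langle i\rangle}^2+\frac{T^2}{2(k-N)},\qquad\text{where } T=\sum_{i=N+1}^n|x_{\langle i\rangle}|.
$$

**Proof** If $\|\mathbf{x}\|_0\le k$, apply Lemma 2.1 with $\mathbf{y}=\mathbf{x}$, $t=0$ and $\mathbf{u}$ as in case (a) above. Otherwise take

$$
t=1/\tilde\eta,\qquad u_i=\min\{1,|x_i|/t\},\qquad y_i=\operatorname{sgn}(x_i)\max\{|x_i|,t\}.
$$

Then $\mathbf{u}\in\Delta_k$, condition (2.1) holds, and $\mathbf{u}\odot\mathbf{y}=\mathbf{x}$. By the lemma,

$$
2\mathcal{S}_k(\mathbf{x})=\sum_{i=1}^n|x_i|\max\{|x_i|,t\}=\sum_{i=1}^N x_{\langle i\rangle}^2+tT. \tag{4.1}
$$

The equation for $\tilde\eta$ reads $N+T/t=k$. If $T$ were zero, we would have $\|\mathbf{x}\|_0=N=k$. So $T>0$, $N<k$ and $t=T/(k-N)$. □

### 4.2 Finding the root

For completeness we include the running time, counting exact arithmetic operations and comparisons. The method is the standard breakpoint search of [6, 9], which is also the one used in [4].

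**Corollary 4.2** *Both $\mathcal{S}_k(\mathbf{x})$ and $\operatorname{prox}_{\lambda\mathcal{S}_k}(\mathbf{x})$ can be computed in $O(n)$ expected operations.*

**Proof** By Theorem 3.1, Corollary 4.1 and (4.1), it suffices to find a root of $h_{\mathbf{x}}$ when $q>k$ and $\lambda\ge0$. Since $u_i(\eta)=[\,|x_i|\eta-\lambda]_+-[\,|x_i|\eta-\lambda-1]_+$, we can write

$$
h_{\mathbf{x}}(\eta)=a(\eta)+\sum_{j\in\Omega}c_j[\eta-\gamma_j]_+\qquad\text{for }\eta\in[\ell,r]. \tag{4.2}
$$

Initially $a\equiv-k$, $|\Omega|=2q$, and $\ell,r$ are the two points in (3.2). We maintain (4.2) with $a$ affine, $\gamma_j\in[\ell,r]$ for all $j\in\Omega$, and $h_{\mathbf{x}}(\ell)<0\le h_{\mathbf{x}}(r)$.

While $\Omega\neq\emptyset$, draw $p\in\Omega$ uniformly at random and evaluate $h_{\mathbf{x}}(\gamma_p)$ by (4.2).

- If $h_{\mathbf{x}}(\gamma_p)<0$, set $\ell=\gamma_p$. The terms with $\gamma_j\le\gamma_p$ are now affine on $[\ell,r]$. Add them to $a$ and remove their indices from $\Omega$.
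- Otherwise set $r=\gamma_p$. The terms with $\gamma_j\ge\gamma_p$ now vanish on $[\ell,r]$. Remove their indices from $\Omega$.

Once $\Omega$ is empty, $a(\ell)<0\le a(r)$, so the root of $a$ lies in $[\ell,r]$ and is a root of $h_{\mathbf{x}}$.

A round with $|\Omega|=m$ costs $O(m)$. If $\gamma_p$ has rank $\rho$ among the remaining breakpoints, with ties ordered by index, then at most $\max\{\rho-1,m-\rho\}$ indices survive. The mean of this bound over $\rho\in[m]$ is at most $3m/4$. The expected sum of $|\Omega|$ over all rounds is therefore at most $2q\sum_{i\ge0}(3/4)^i=8q\le 8n$. □

**Remark 4.1** A median of $m$ numbers can be selected in $O(m)$ operations in the worst case [5]. Taking $\gamma_p$ to be a median, as in [6], removes at least half of $\Omega$ in each round, so the $O(n)$ bound also holds deterministically.

## 5 Concluding remarks

We derived the proximal mapping and the values of the sparse envelope from one fact: an affine minorant that touches $s_k$ at several points touches $\mathcal{S}_k$ on their convex hull. The quadratic form of $s_k$ served only to locate the points of contact. It would be natural to try the same approach on other separable penalties under a sparsity constraint, where a formula for the envelope may be harder to obtain.
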